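# ON THE EXCEPTIONAL SET OF THE CYCLIC SVD-BASED ALGORITHM FOR THE BEST RANK-1 APPROXIMATION OF A SYMMETRIC TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic SVD-based algorithm of Guan, Chu, and Chu has been asserted to converge for almost all symmetric tensors. This paper examines how large the exceptional set really is for tensors of order $k$ and dimension $n$. First, for all $k\ge4$ and $n\ge2$, it has nonempty interior. Every tensor in an open set admits starting vectors for which each dominant singular value is simple, yet the iterates accumulate only at nonsymmetric, nonstationary points. Read as a statement about all starting vectors, the generic convergence theorem is therefore false. Second, for all $k\ge4$ and $n\ge3$, the same failure occurs for an open set of starting vectors at every tensor on a piece of hypersurface. Third, for $k=3$ and $n\ge2$, the theorem can be strengthened. With convergence understood up to sign and ties between dominant eigenvectors broken arbitrarily, the exceptional set has codimension exactly $n$.

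**Key words.** symmetric tensor, best rank-1 approximation, singular value decomposition, generic convergence, limit cycle

**AMS subject classifications.** 15A18, 15A69, 65K10

## 1. Introduction.

A real symmetric tensor $T$ of order $k$ and dimension $n$ may be identified with the symmetric multilinear form
$$T(u^{(1)},\dots,u^{(k)})=\langle T,u^{(1)}\otimes\cdots\otimes u^{(k)}\rangle,\qquad u^{(\ell)}\in\mathbb R^n. \tag{1.1}$$
On unit vectors, (1.1) is known as the generalized Rayleigh quotient. A best rank-1 approximation to $T$ is obtained by maximizing its absolute value.

The alternating least squares (ALS) method maximizes over one factor at a time. Its iterates were shown to converge for almost all tensors by Wang and Chu [13], and then for all tensors by Uschmajew [12]. One can instead maximize over two factors with a singular value decomposition (SVD) [5, 7]. For symmetric tensors, Guan, Chu, and Chu [8] replace both factors by the same dominant singular vector, choosing the pairs cyclically or at random. For the cyclic order, [8, Theorem 8.4] asserts that for almost all $T$ the $k$ factors converge to a common limit. The exceptional set identified in [8, Lemma 5.5] has codimension one and does not depend on the starting vectors.

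The history of ALS suggests that this exceptional set might be removed altogether. We show that it cannot, and we determine its codimension for every $k\ge3$ and $n\ge2$.

For $k\ge4$ the codimension is zero. The argument in [8, Lemma 8.1] assumes that the dominant singular value of the *limiting* matrix is simple. This looks harmless, since symmetric matrices with a double eigenvalue have codimension two. However, the matrix depends on $k-2$ moving vectors, and these supply enough parameters to reach a double eigenvalue on an open set of tensors. We construct iterates that do so in the limit without meeting a tie at any finite step. Their starting vectors are specially chosen. A second construction, for $n\ge3$, gives an open set of bad starting vectors on a hypersurface of tensors. Thus a random start cannot raise the codimension above one.

For $k=3$ the codimension is exactly $n$. Its upper bound uses the cubic $\operatorname{Re}(x_1+ix_2)^3$, whose role as a source of nonsymmetric best approximations is known from Friedland [6] and from Carando and Rodríguez [4].

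Cycling of block coordinate methods goes back to Powell [11], and smooth convex examples are given in [3]. Those objectives are built for the purpose. Here the objective is the Rayleigh quotient itself, and the failure survives every small symmetric perturbation of the tensor. A spectral gap at a cluster point is also the hypothesis in Xu's analysis of higher-order orthogonal iteration [14]. For the cyclic SVD-based algorithm, our results show that genericity of the tensor does not imply such a hypothesis.

Section 2 recasts the algorithm as a recurrence and collects standard tools. The two constructions occupy Sections 3 and 4. Order three is analyzed in Section 5.

## 2. Basics.

Throughout, $d:=k-2$. When $T$ is given only $k-1$ or $k-2$ arguments, the result is the vector or symmetric matrix obtained by contraction. A tuple of unit vectors is *stationary* if it is a critical point of (1.1) on the product of spheres.

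The cyclic method [8, Algorithm 4.1] visits the pairs $(1,2),(2,3),\dots,(k,1)$ repeatedly. At each pair it contracts $T$ with the other $d$ factors and writes a dominant singular vector into both positions. One copy is overwritten at the next step, while the other enters the next $d$ contractions. Numbering the computed vectors consecutively gives the following equivalent form.

> **Algorithm 2.1** (Cyclic SVD updating as a recurrence.)
>
> **Require:** A symmetric tensor $T$ and unit vectors $(v_{1-d},\dots,v_0):=(u^{(3)}_{[0]},\dots,u^{(k)}_{[0]})$
>
> **for** $t=1,2,\dots$ **do**
>
> 1. $C_t:=T(v_{t-d},\dots,v_{t-1})$
> 2. Choose a unit vector $v_t$ with $C_tv_t=\lambda_tv_t$ and $|\lambda_t|=\|C_t\|_2$

We call $\{v_t\}$ a *run*. It is *regular* if the largest singular value of every $C_t$ is simple. A regular run is determined up to signs by its starting vectors. In a tie, we allow any dominant eigenvector. Signs have no effect on subsequent directions, so we say that a run *converges* if the lines $\mathbb Rv_t$ converge.

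After step $t$, the $k$ factors are a permutation of
$$(v_{t-d},\dots,v_{t-1},v_t,v_t). \tag{2.1}$$
We say that a run *stalls on a cycle* if

- it is regular;
- its lines approach a sequence of minimal period $d\ge2$ at a geometric rate; and
- no accumulation point of (2.1) is stationary.

Every accumulation point of (2.1) then contains two nonparallel vectors. Hence the factors have no common limit, even along a subsequence.

We need two classical facts. The first is from perturbation theory [9, Chapter II].

**LEMMA 2.1.** *Let $c$ be an eigenvalue of a symmetric matrix $\bar C$, with eigenspace $V$. For symmetric $C$ near $\bar C$, the invariant subspace belonging to the eigenvalues near $c$ is analytic in $C$, and so is the sum of these eigenvalues. The derivative of the sum at $\bar C$ in the direction $E$ is the trace of the compression of $E$ to $V$. If $V$ is spanned by a unit vector $a$, then the eigenvector $v$ normalized by $a^\top v=1$ has derivative $(cI-\bar C)^\dagger Ea$.*

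The second is the Łojasiewicz gradient inequality [10], made uniform by compactness. For its use in convergence proofs, see [1, 12].

**LEMMA 2.2.** *Let $f$ be real analytic on a product of spheres and let $\lambda\in\mathbb R$. There exist $c>0$ and $\theta\in(0,1)$ such that $\|\operatorname{grad}f\|\ge c|f-\lambda|^{1-\theta}$ wherever $|f-\lambda|$ is sufficiently small.*

## 3. Failure on an open set of tensors.

Suppose that $a_1,\dots,a_d$ all lie in a two-dimensional dominant eigenspace of $T(a_1,\dots,a_d)$. Repeating them periodically gives a run with a tie at every step. We shall find such cycles, show that they persist when $T$ is perturbed, and then construct regular runs that approach them.

### 3.1. Cycles in the plane.

Let $T_0$ be a symmetric tensor on $\mathbb R^2$. Let $(a_t,b_t)$ be a $d$-periodic sequence of orthonormal bases such that
$$T_0(a_1,\dots,a_d)=cI,\qquad c\ne0. \tag{3.1}$$
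For a real sequence $x=\{x_t\}$, define the matrix $D_t(x)$, linear in $x$, by
$$T_0(a_{t-d}+x_{t-d}b_{t-d},\dots,a_{t-1}+x_{t-1}b_{t-1})=c\,(I+D_t(x))+\text{higher order terms},$$
and put
$$L_t(x):=b_t^\top D_t(x)a_t,\qquad G_t(x):=a_t^\top D_t(x)a_t-b_t^\top D_t(x)b_t.$$
To first order, $L_t=0$ says that $a_t$ remains an eigenvector, and $G_t>0$ says that it becomes the dominant one.

**LEMMA 3.1.** *For every $k\ge4$, these data can be chosen so that $a_1,\dots,a_d$ are pairwise nonparallel and the following hold for all $t$.*

*(i) $L_t(x)=\sum_{j=0}^{d-1}p_jx_{t-d+j}$, where $p(s)=\sum_jp_js^j$ has the simple root $1/2$ and all its other roots have modulus one.*

*(ii) For the sequence $x_t=2^{-t}$, we have $G_t(x)=g\,2^{-t}$ with a constant $g\ne0$.*

*(iii) The linear form $x\mapsto a_t^\top D_t(x)a_t$ is not zero.*

*Proof.* *Case 1: $k=4$.* Let $T_0$ have the entries $\tau_{1111}=8$, $\tau_{1122}=4$, $\tau_{2222}=3$, and $\tau_{1112}=\tau_{1222}=0$. Then
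$$T_0(u,w)=\begin{bmatrix}8u_1w_1+4u_2w_2&4(u_1w_2+u_2w_1)\\4(u_1w_2+u_2w_1)&4u_1w_1+3u_2w_2\end{bmatrix}.$$
Take $a_t=(1,2(-1)^t)/\sqrt5$ and $b_t=(-2,(-1)^t)/\sqrt5$. Then (3.1) holds with $c=-8/5$. With $\sigma=x_{t-2}+x_{t-1}$ and $\delta=x_{t-2}-x_{t-1}$, we find
$$D_t(x)=\begin{bmatrix}3\sigma&-\frac52(-1)^t\delta\\-\frac52(-1)^t\delta&\frac74\sigma\end{bmatrix}.$$
Hence
$$L_t=x_{t-2}-2x_{t-1},\qquad G_t=-\tfrac34\sigma-4\delta,\qquad a_t^\top D_ta_t=4x_{t-1}.$$
The assertions hold with $p(s)=1-2s$ and $g=-25/2$.

*Case 2: $k\ge5$.* Identify $\mathbb R^2$ with $\mathbb C$ and set
$$T_0(w_1,\dots,w_k)=\operatorname{Re}\sum_{j=1}^k\overline{w_j}\prod_{l\ne j}w_l.$$
If the angles $\theta_{t-d},\dots,\theta_{t-1}$ have sum $\Theta$, then the quadratic form of $T_0(e^{i\theta_{t-d}},\dots,e^{i\theta_{t-1}})$ at $e^{i\psi}$ equals
$$2\cos\Theta+\sum_{m=1}^d\cos(\Theta+2\psi-2\theta_{t-m}). \tag{3.2}$$
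Take $\theta_t=\varphi+\pi t/d$ and $(a_t,b_t)=\pm(e^{i\theta_t},ie^{i\theta_t})$, with signs that make the sequence $d$-periodic. These signs do not affect $D_t$, $L_t$, or $G_t$. The sum in (3.2) vanishes, and $\Theta$ is independent of $t$ modulo $\pi$.

Put $\alpha=2\pi/d$. Since $d\ge3$, we have $\sin\alpha\ne0$, and we can choose $\varphi$ so that $\tan\Theta=(\cos\alpha-2)/\sin\alpha$. This means that
$$\cos(\Theta+\alpha)=2\cos\Theta\ne0. \tag{3.3}$$
In particular, (3.1) holds. Differentiating (3.2) shows that the quadratic form of $D_t(x)$ at $a_t\cos\chi+b_t\sin\chi$ is
$$\frac1{\cos\Theta}\sum_{m=1}^dx_{t-m}\big(\sin(\Theta+m\alpha+2\chi)-\sin\Theta\big). \tag{3.4}$$
The coefficients of $\sin2\chi$ and $\cos2\chi$ in (3.4) are $L_t$ and $G_t/2$, so
$$L_t(x)+\tfrac i2G_t(x)=\frac{e^{i\Theta}}{\cos\Theta}\sum_{m=1}^de^{im\alpha}x_{t-m}.$$
For $x_t=s^t$ with real $s\neq0$, the right side equals
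$$s^{t-d}Q(s)\,\frac{e^{i\Theta}(se^{i\alpha}-1)}{\cos\Theta},\qquad Q(s):=\frac{s^d-1}{s^2-2s\cos\alpha+1}. \tag{3.5}$$
Here $Q$ is a real polynomial whose roots have modulus one. Taking real parts and using (3.3) gives $p(s)=Q(s)(2s-1)$, which proves (i). At $s=1/2$, the number in (3.5) is nonzero and has zero real part, which proves (ii). Finally, the $d\ge3$ distinct points $e^{i(\Theta+m\alpha)}$ cannot all have the same imaginary part. Setting $\chi=0$ in (3.4) proves (iii). ∎

### 3.2. Persistence of the cycle.

Embed the plane as a subspace $P\subset\mathbb R^n$, and extend $T_0$ by zero whenever an argument lies in $P^\perp$. The lines near $\mathbb Ra_t$ are spanned by the vectors
$$q_t(z):=a_t+xb_t+y,\qquad z=(x,y)\in\mathbb R\times P^\perp.$$
Using these in place of unit vectors only multiplies $C_t$ by a positive number.

**LEMMA 3.2.** *For every symmetric $T$ near $T_0$ there is a $d$-periodic sequence $\bar z_t$, continuous in $T$ and zero at $T_0$, with the following property. The matrix $\bar C=T(q_1(\bar z_1),\dots,q_d(\bar z_d))$ has a double eigenvalue $\bar c$ near $c$, and its eigenspace contains every $q_t(\bar z_t)$.*

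*Proof.* Let $C=T(q_1(z_1),\dots,q_d(z_d))$. By Lemma 2.1, the invariant subspace of the two eigenvalues near $c$ is the graph of a linear map $Y:P\to P^\perp$ that is analytic in $C$. Let $B$ be the $2\times2$ matrix by which $C$ acts on this graph in the basis $a_1+Ya_1,\ b_1+Yb_1$. Consider the system
$$y_t=Y(a_t+x_tb_t)\quad(1\le t\le d),\qquad B_{11}-B_{22}=0,\qquad B_{21}=0.$$
The first equations put every $q_t(z_t)$ in the graph. The last two make $B$ a multiple of the identity, because $B$ is diagonalizable.

At $T=T_0$ we have $Y\equiv0$, and $z=0$ is a solution. The last two equations have derivatives $cG_{d+1}(x)$ and $cL_{d+1}(x)$. These forms in $x_1,\dots,x_d$ are independent: the second is nonzero, and $x_t=2^{-t}$ annihilates the second but not the first. The derivative of the whole system with respect to $z$ is therefore onto, and the implicit function theorem applies. ∎

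### 3.3. Runs approaching the cycle.

The dominant eigenvector is discontinuous at $\bar C$, so the iteration map cannot be linearized there. The eigenvector *equation* is nevertheless smooth. We solve it for all $t$ at once, as in Perron's proof of the stable manifold theorem.

**LEMMA 3.3.** *For $T$ near $T_0$ there are a real number $\rho$ and a $d$-periodic sequence $\omega_t$, tending to $1/2$ and $(1,0)$ as $T\to T_0$, with the following property. For every sufficiently small real $\varepsilon$, there is a sequence*
$$z_t=\bar z_t+\varepsilon\rho^t\omega_t+O(\varepsilon^2\rho^t),\qquad t\ge1-d, \tag{3.6}$$
*such that $q_t(z_t)$ is an eigenvector of $C_t=T(q_{t-d}(z_{t-d}),\dots,q_{t-1}(z_{t-1}))$ for all $t\ge1$. The implied constant is independent of $t$ and $\varepsilon$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $P^\perp$. Define
$$F_t(z):=\frac{(b_t^\top w,\ \Pi w)}{a_t^\top w}-z_t,\qquad w=C_tq_t(z_t).$$
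This function is analytic in $T$ and $z_{t-d},\dots,z_t$ near $(T_0,0)$, and its form is $d$-periodic in $t$. It vanishes exactly when $q_t(z_t)$ is an eigenvector of $C_t$. In particular, $F(\bar z)=0$. Let $\mathcal L_T$ be the linearization of $F$ at $\bar z$. Its coefficients are $d$-periodic and continuous in $T$, and
$$(\mathcal L_{T_0}z)_t=(L_t(x),-y_t). \tag{3.7}$$

*Step 1: a decaying linear solution.* For $d$-periodic $\omega$, the equation $\mathcal L_T\{\rho^t\omega_t\}=0$ is a square linear system $A_T(\rho)\omega=0$ of size $d(n-1)$, after the $t$-th equation is divided by $\rho^t$. By (3.7) and the discrete Fourier transform,
$$\det A_{T_0}(\rho)=\pm\prod_{\zeta^d=1}\rho^{-d}p(\rho\zeta).$$
By Lemma 3.1(i), this determinant has a simple zero at $\rho=1/2$, and the kernel there is spanned by the constant sequence $(1,0)$. A simple real zero and its one-dimensional kernel persist under small real perturbations. This gives $\rho$ and $\omega$. We take $T$ close enough to $T_0$ that $\rho^2<1/3<\rho$.

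*Step 2: a right inverse.* Use the norm $\|h\|_*=\sup_t3^t\|h_t\|$ on sequences, with $t\ge1-d$ in the domain of $\mathcal L_T$ and $t\ge1$ in its range. The shift $(Sx)_t=x_{t+1}$ has norm $1/3$, while every root of $p$ has modulus at least $1/2$. Each linear factor of $p(S)$ is thus invertible by a Neumann series.

Since $L_{t+d}(x)=(p(S)x)_t$, formula (3.7) shows that $\mathcal L_{T_0}$ has a bounded right inverse $K_0$. For $T$ near $T_0$, the operator $K=K_0(\mathcal L_TK_0)^{-1}$ is a bounded right inverse of $\mathcal L_T$.

*Step 3: the nonlinear correction.* Write $F(\bar z+\xi)=\mathcal L_T\xi+\mathcal N(\xi)$, and substitute $\xi_t=\varepsilon\rho^t\omega_t+h_t$. It suffices to solve
$$h=-K\mathcal N(\{\varepsilon\rho^t\omega_t+h_t\}). \tag{3.8}$$
On the ball $\|h\|_*\le|\varepsilon|$ we have $\xi_t=O(|\varepsilon|\rho^t)$. Taylor's theorem gives $\mathcal N_t=O(\varepsilon^2\rho^{2t})$, and the partial derivatives of $\mathcal N_t$ are $O(|\varepsilon|)$, uniformly in $t$. Because $\rho^2<1/3$, the right side of (3.8) has norm $O(\varepsilon^2)$ and Lipschitz constant $O(|\varepsilon|)$. For small $\varepsilon$ it is a contraction of the ball. Its fixed point satisfies $\|h\|_*=O(\varepsilon^2)$, which yields (3.6). ∎

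It remains to show that these eigenvectors are the ones the SVD selects.

**THEOREM 3.4.** *For every $k\ge4$ and $n\ge2$, there is a nonempty open set of symmetric tensors of order $k$ and dimension $n$, each of which has a run that stalls on a cycle.*

*Proof.* Take $T$ near $T_0$ and the sequence (3.6). Then
$$C_t=\bar C+\varepsilon\rho^tE_t+O(\varepsilon^2\rho^t),$$
where $E_t$ is $d$-periodic and continuous in $T$. Let $\bar a_t$ be the normalization of $q_t(\bar z_t)$, and complete it by $\bar b_t$ to an orthonormal basis of the eigenspace in Lemma 3.2. By Lemma 3.1(ii),
$$g_t:=c^{-1}\big(\bar a_t^\top E_t\bar a_t-\bar b_t^\top E_t\bar b_t\big)\longrightarrow g\qquad\text{as }T\to T_0.$$
We may therefore assume that the $d$ numbers $g_t$ all have the sign of $g$.

Let $v_t$ be the normalization of $q_t(z_t)$. Its eigenvalue $\mu_t$ is one of the two eigenvalues of $C_t$ near $c$. Call the other one $\mu_t'$. The remaining eigenvalues are near zero. Since $v_t-\bar a_t=O(|\varepsilon|\rho^t)$ and the Rayleigh quotient of $\bar C$ is stationary at $\bar a_t$,
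$$\mu_t=v_t^\top C_tv_t=\bar c+\varepsilon\rho^t\,\bar a_t^\top E_t\bar a_t+O(\varepsilon^2\rho^t).$$
By Lemma 2.1,
$$\mu_t+\mu_t'=2\bar c+\varepsilon\rho^t\big(\bar a_t^\top E_t\bar a_t+\bar b_t^\top E_t\bar b_t\big)+O(\varepsilon^2\rho^t).$$
Consequently, uniformly in $t$,
$$(\mu_t-\mu_t')/c=\varepsilon\rho^t\big(g_t+O(\varepsilon)\big).$$
Choose $\varepsilon$ small with $\varepsilon g>0$. Then $|\mu_t|>|\mu_t'|$ for every $t\ge1$, so $\{v_t\}$ is a regular run.

This run approaches the cycle $\{\bar a_t\}$ geometrically, and the $d$ lines of the cycle are distinct. By Lemma 3.1(iii), the tuple $(a_{t-d},\dots,a_{t-1},a_t,a_t)$ is not stationary for $T_0$. By continuity, the corresponding limiting tuples are not stationary for $T$. ∎

The theorem also bears on termination. In [8, Section 6] the iteration stops when three consecutive Rayleigh quotients agree within a tolerance. For small $\varepsilon$, the run above passes this test at once. Finitely many steps of a regular run depend continuously on the data. Hence, for each tolerance, there is an open set of tensors and starting vectors on which the algorithm stops at a point whose gradient is bounded below independently of the tolerance.

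## 4. Failure on an open set of starting vectors.

Theorem 3.4 does not assert that the stalling starting vectors have positive measure. To obtain an attracting cycle, we replace the double eigenvalue by two eigenvalues of opposite signs.

Let $k\ge4$ and $n\ge3$, and let $a,b,e$ be the first three coordinate vectors. A power denotes a repeated argument. For parameters $M>0$, $\kappa>0$, and $0<\rho<1$, define a symmetric tensor $T_1$ by
$$\begin{aligned}
T_1(a^{d+1}b)&=1,& T_1(a^{d+1}e)&=-\kappa M,& T_1(a^de^2)&=\frac{\rho}{d-1},\\
T_1(a^{d-1}b^3)&=-1,& T_1(a^{d-2}b^3e)&=M,& T_1(a^{d-2}b^2e^2)&=-\rho,
\end{aligned}\tag{4.1}$$
with all other entries zero. Then $T_1(a^{d-1}b)=\operatorname{diag}(1,-1,0,\dots,0)$. A nearby symmetric matrix has simple eigenvalues $\lambda_+$ and $\lambda_-$ near $1$ and $-1$. The first is strictly dominant if $\lambda_++\lambda_->0$, and the second if $\lambda_++\lambda_-<0$.

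We first prescribe which eigenvector is taken. Start from $(v_{1-d},\dots,v_0)$ near $(a,\dots,a,b)$. Perform $d-1$ steps with the eigenvector of $\lambda_+$, and then one step with that of $\lambda_-$. Each contraction involves $d-1$ vectors near $a$ and one near $b$. Represent these, respectively, as
$$a+xb+\xi e+\eta\qquad\text{and}\qquad b-xa+\xi e+\eta,\qquad \eta\perp a,b,e.$$
In these coordinates the $d$ steps define a map $\Phi_T$, analytic jointly in $T$ and its argument near $(T_1,0)$, with $\Phi_{T_1}(0)=0$.

For $1\le j<d$, let $\gamma_j$ be the value of $\lambda_++\lambda_-$ at step $j$. Let $\gamma_d$ be the value of $-(\lambda_++\lambda_-)$ at step $d$. If all $\gamma_j$ are positive, the prescribed steps are regular steps of Algorithm 2.1.

**LEMMA 4.1.** *There are $\rho$ and $\kappa$, depending only on $k$, such that the following holds for every $M>0$. The derivative of $\Phi_{T_1}$ at $0$ has the simple eigenvalue $\rho^2$, and all its other eigenvalues have smaller modulus. Along a corresponding eigenvector $w$, every $\gamma_j$ has positive derivative.*

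*Proof.* In a given contraction $C$, let $X_a,\Xi_a$ be the sums of the coordinates $x,\xi$ over the vectors near $a$. Let $X_b,\Xi_b$ be the coordinates of the vector near $b$. The first-order change of $C$ is
$$E=X_aT_1(a^{d-2}b^2)+\Xi_aT_1(a^{d-2}be)-X_bT_1(a^d)+\Xi_bT_1(a^{d-1}e).$$
From (4.1),
$$E_{11}=-\kappa M\Xi_b,\qquad E_{22}=M\Xi_a,\qquad E_{12}=-X_a-X_b,$$
$$E_{13}=\frac{\rho\,\Xi_b}{d-1}+\kappa MX_b,\qquad E_{23}=MX_a-\rho\,\Xi_a.$$
By Lemma 2.1, to first order the new vector has $\eta=0$ and
$$x=-\tfrac12(X_a+X_b),\qquad
\xi=\begin{cases}\rho\,\Xi_b/(d-1)+\kappa MX_b&\text{for }\lambda_+,\\ \rho\,\Xi_a-MX_a&\text{for }\lambda_-.\end{cases} \tag{4.2}$$
To the same order,
$$\lambda_++\lambda_-=M(\Xi_a-\kappa\Xi_b). \tag{4.3}$$

The derivative of $\Phi_{T_1}$ is therefore block triangular, and its $\eta$-block is zero. The eigenvalues of its $x$-block are the numbers $s^d$, where
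$$2s^d+s^{d-1}+\dots+s+1=0.$$
Multiplying by $s-1$ gives $s^d(2s-1)=1$. If $|s|\ge1$, this forces $s=1$, which is not a root of the original polynomial. Hence we can choose $\rho<1$ such that $\rho^2>|s|^d$ for every root $s$.

When $x=0$, formula (4.2) sends each of the first $d-1$ coordinates $\xi$ to $\rho\,\Xi_b/(d-1)$, and the last one to $\rho^2\Xi_b$. The $\xi$-block thus has rank one and nonzero eigenvalue $\rho^2$. An eigenvector $w$ has $x=\eta=0$, with $\xi=1/(\rho(d-1))$ in the first $d-1$ positions and $\xi=1$ in the last.

Along $w$, the contraction at step $j$, for $1\le j\le d$, has
$$\Xi_b=1,\qquad \Xi_a=\rho+\frac{d-j}{d-1}\,(\rho^{-1}-\rho).$$
Take $\kappa=\rho+(\rho^{-1}-\rho)/(2(d-1))$. Then (4.3) is positive for $j<d$ and negative for $j=d$. ∎

**THEOREM 4.2.** *Let $k\ge4$ and $n\ge3$, and choose the parameters as in Lemma 4.1. There is a local analytic hypersurface $\mathcal H$ through $T_1$ in the space of symmetric tensors such that every $T\in\mathcal H$ has a nonempty open set of starting vectors whose runs stall on a cycle.*

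*Proof.* By Lemma 4.1 and the implicit function theorem, $\Phi_T$ has a fixed point $\bar z(T)$ that is analytic in $T$. The prescribed sequence starting there is $d$-periodic, so its $d$ contractions are the same matrix. Let $h(T)$ be the value of $\lambda_++\lambda_-$ for this matrix.

If the first entry in (4.1) is changed to $1+s$, the fixed point stays at $0$ and $h=s$. Hence $h$ has nonzero derivative at $T_1$, and $\mathcal H=\{h=0\}$ is an analytic hypersurface near $T_1$.

Fix $T\in\mathcal H$ close to $T_1$. All $\gamma_j$ vanish at $\bar z$. By continuity, the derivative of $\Phi_T$ at $\bar z$ has a simple, strictly dominant eigenvalue $\mu\in(0,1)$, with an eigenvector $w$ along which every $\gamma_j$ has positive derivative. On the complementary invariant subspace $W$, choose a norm in which this derivative has norm at most some $\nu<\mu$. Consider the open set
$$\mathcal K=\{\bar z+sw+q:\ 0<s<\varepsilon,\ q\in W,\ \|q\|<\delta s\}.$$
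Choose $\delta$ so small that the linear part of each $\gamma_j$ is at least a fixed positive multiple of $s$ on $\mathcal K$. The image of a point of $\mathcal K$ under $\Phi_T$ has coordinates satisfying
$$s'=\mu s+O(s^2),\qquad \|q'\|\le\nu\delta s+O(s^2).$$
For small $\varepsilon$, it follows that all $\gamma_j$ are positive on $\mathcal K$, that $\Phi_T(\mathcal K)\subset\mathcal K$, and that $s'\le(1+\mu)s/2$.

Every run starting in $\mathcal K$ is therefore regular, follows the prescribed choices forever, and approaches the cycle geometrically. Exactly one vector per period is near $b$, so the minimal period is $d$.

For $T_1$, the limiting tuples are $a^{d+1}b$ and $a^{d-1}b^3$. Neither is stationary, because $T_1(a^{d+1}e)$ and $T_1(a^{d-2}b^3e)$ are nonzero. This persists for nearby $T$. ∎

For $T_1$ itself, the loss can be read from (4.1). The reported values $|\lambda_t|$ tend to $1$. At either limiting tuple, one ALS update of a suitable factor would raise the value to at least $M\min\{1,\kappa\}$, which can be made arbitrarily large. Moreover, $T_1(v_t,\dots,v_t)\to0$, so the symmetric approximations built from the computed vectors capture nothing of $T_1$ in the limit.

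## 5. Convergence analysis for order three.

Both constructions need $d\ge2$. We now show that this restriction is necessary. For $k=3$, Algorithm 2.1 is the fixed-point iteration [8, (5.4)].

Changing the sign of $v_{t-1}$ changes the sign of $\lambda_t$ and of no other $\lambda_j$. We may thus assume that all $\lambda_t\ge0$. Define $r_t$ by
$$T(v_{t-1},v_t)=\lambda_tv_t,\qquad T(v_t,v_t)=\lambda_tv_{t-1}+r_t. \tag{5.1}$$
Symmetry gives $r_t\perp v_{t-1}$, and therefore
$$\lambda_{t+1}^2=\|T(v_t)\|_2^2\ge\|T(v_t,v_t)\|^2=\lambda_t^2+\|r_t\|^2. \tag{5.2}$$
Thus $\lambda_t$ increases to a finite limit $\lambda$, and $r_t\to0$.

### 5.1. Runs with vanishing steps.

The next lemma requires neither genericity nor a spectral gap.

**LEMMA 5.1.** *If $\lambda>0$ and the angle between $\mathbb Rv_{t-1}$ and $\mathbb Rv_t$ tends to zero, then the run converges.*

*Proof.* The hypothesis gives $T(v_{t-1},v_{t-1},v_{t-1})=\lambda_t+o(1)\to\lambda>0$. Since a cubic form is odd, consecutive vectors cannot be nearly opposite for large $t$. Hence $\delta_t:=v_t-v_{t-1}\to0$.

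The gradient of (1.1) at $(v_{t-1},v_t,v_t)$ is $(r_t,0,0)$. Put $\Delta_t=\lambda-\lambda_t$. If $\Delta_t=0$, then $r_t=0$ by (5.2). Otherwise, for large $t$, Lemma 2.2 and (5.2) give
$$\|r_t\|\le\frac{2\lambda(\Delta_t-\Delta_{t+1})}{c\,\Delta_t^{1-\theta}}\le\frac{2\lambda}{c\theta}\big(\Delta_t^\theta-\Delta_{t+1}^\theta\big).$$
Hence $\sum_t\|r_t\|<\infty$. Expanding by (5.1), we obtain
$$T(\delta_{t+1},\delta_{t+1})=-2\lambda_{t+1}\delta_{t+1}-\lambda_t\delta_t-(\lambda_{t+1}-\lambda_t)v_t+r_t+r_{t+1}.$$
The left side is $o(\|\delta_{t+1}\|)$. For large $t$ it follows that
$$\|\delta_{t+1}\|\le\tfrac23\|\delta_t\|+\lambda^{-1}\big(\lambda_{t+1}-\lambda_t+\|r_t\|+\|r_{t+1}\|\big).$$
The last term is summable, so $\sum_t\|\delta_t\|<\infty$. ∎

### 5.2. The exceptional set.

We use the standard dimension count for semialgebraic sets [2, Section 2.8]. In a semialgebraic family with $m$ parameters whose members have codimension at least $s$, the union has codimension at least $s-m$.

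Call a plane $P$ *harmonic* for $T$ if $T(v)$ maps $P$ into itself and has trace zero on $P$ for every $v\in P$.

**LEMMA 5.2.** *The symmetric tensors of order three having a run that violates a hypothesis of Lemma 5.1 lie in a semialgebraic set of codimension at least $n$.*

*Proof.* If $\lambda=0$, then the matrix $T(v_0)$ vanishes. This imposes $n(n+1)/2$ independent linear conditions, with $n-1$ parameters for $v_0$. The difference is at least $n$, because $(n-1)(n-2)\ge0$.

Suppose now that $\lambda>0$ and the angles do not tend to zero. Along a subsequence, $(v_{t-1},v_t,v_{t+1},v_{t+2})$ tends to some $(x,y,z,w)$ with $x\ne\pm y$. By (5.1),
$$T(x,y)=\lambda y,\quad T(y,y)=\lambda x,\quad T(y,z)=\lambda z,\quad T(z,z)=\lambda y, \tag{5.3}$$
$$T(z,w)=\lambda w,\quad T(w,w)=\lambda z. \tag{5.4}$$
We have $z\ne\pm y$, since otherwise (5.3) would give $x=y$. Let $P=\operatorname{span}\{y,z\}$. The matrix $T(z)/\lambda$ interchanges $y$ and $z$. Thus $T(z)$ preserves $P$ and $P^\perp$, and its eigenvalues on $P$ are $\pm\lambda$.

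*Case 1: $x\in P$.* The matrix $T(y)/\lambda$ interchanges $x$ and $y$, so it also preserves $P$ and has trace zero there. By linearity, $P$ is harmonic. For fixed $P$, being harmonic imposes $3(n-2)+2$ independent linear conditions on $T$. The plane has $2(n-2)$ parameters, which leaves codimension at least $n$.

*Case 2: $x,y,z$ are independent.* Evaluating $T(y,y,z)$ in two ways gives $(x-y)^\top z=0$. The data $(x,y,z,\lambda)$ therefore have at most $3n-3$ parameters.

Extend $x,y,z$ to a basis. The equations (5.3) prescribe $T$ on every cubic monomial in this basis that is divisible by $xy$, $y^2$, $yz$, or $z^2$. There are $4(n-3)$ such monomials involving another basis vector. There are eight more in $x,y,z$ alone, namely all except $x^3$ and $x^2z$. The solutions of (5.3) thus form an affine space $\mathcal A$ of codimension $4n-4$.

One more condition comes from (5.4). The $\lambda$-eigenspace of $T(z)$ in $P$ is spanned by $y+z$. But $T(y+z,y+z)=\lambda(x+y+2z)$ is not parallel to $z$, so $w\notin P$. Consequently,
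$$\det\big(T(z)|_{P^\perp}-\lambda I\big)=0. \tag{5.5}$$
This equation does not hold identically on $\mathcal A$. Indeed, let $\Pi$ be the orthogonal projection onto $P^\perp$, and let $\ell$ be a linear form with $\ell(y)=0$ and $\ell(z)=1$. The symmetric tensor $S$ of the cubic $3\ell(v)\|\Pi v\|^2$ satisfies $S(y)=0$ and $S(z)=\Pi$. Adding $sS$ to $T$ preserves (5.3) and adds $sI$ to the matrix in (5.5).

The codimension in this case is therefore at least $(4n-3)-(3n-3)=n$. ∎

**THEOREM 5.3.** *Let $n\ge2$. The set of symmetric tensors of order three that have a nonconvergent run, with ties broken arbitrarily, has codimension exactly $n$. More precisely, it lies in a semialgebraic set of codimension $n$ and contains a submanifold of codimension $n$.*

*Proof.* By Lemmas 5.1 and 5.2, it suffices to construct the submanifold. The pairs $(P,T)$ with $P$ harmonic for $T$ form a vector bundle over the Grassmannian of planes. By the count in Case 1, its dimension is $n$ less than that of the space of symmetric tensors.

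Let $P_*=\operatorname{span}\{e_1,e_2\}$, with complex coordinate $\zeta$, and let $T_*$ be the tensor of $\operatorname{Re}\zeta^3$. An infinitesimal rotation that tilts $P_*$ changes this cubic by $3\operatorname{Re}(\zeta^2\phi)$, where $\phi$ is a nonzero real-linear map $P_*^\perp\to\mathbb C$. This change has a nonzero entry with two arguments in $P_*$ and one in $P_*^\perp$. All such entries vanish in the fiber over $P_*$. Hence $(P,T)\mapsto T$ is an immersion at $(P_*,T_*)$, and a small neighborhood maps onto a submanifold of codimension $n$.

Let $(P,T)$ lie in this neighborhood. The restriction of $T$ to $P$ is a nonzero harmonic cubic. For a suitable angular coordinate, its value on unit vectors at angles $\theta,\theta',\theta''$ is $c\cos(\theta+\theta'+\theta'')$, with $c$ near $1$. For unit $v\in P$, the matrix $T(v)$ has eigenvalues $\pm c$ on $P$ and eigenvalues near zero on $P^\perp$.

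Any sequence of angles with $\theta_{t-1}+2\theta_t\in\pi\mathbb Z$ therefore defines a run. The choice $\theta_t=\pi/9+\pi t/3$ satisfies this condition and cycles through three distinct lines. ∎

The last run uses ties. Regular runs are covered by the lower bound on the codimension, but we do not claim that they attain it.

## 6. Conclusion.

The symmetric tensors on which the cyclic SVD-based algorithm has a nonconvergent run form a set of codimension $n$ at order three and a set with interior points at every higher order. For $k\ge4$ the failure involves no tie at any step, and its accumulation points are not stationary. The simplicity of the limiting singular value used in [8] is thus a genuine hypothesis on the run.

For $k\ge4$ and $n\ge3$, uniformly random starting vectors still fail with positive probability on a hypersurface of tensors. We have not decided whether, for $k\ge4$, convergence holds for almost every tensor and almost every start jointly. The constructions of Sections 3 and 4 rely on the cyclic order and make no assertion about the randomized algorithms of [8].
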